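# Long-Horizon Utility Deviation-Risk Equilibria under Regime Switching: A Turnpike Dichotomy and PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the utility deviation-risk model of Gu, Si and Zheng with utility $x^\alpha/\alpha$, deviation-risk exponent $\beta>1$ and risk aversion $\gamma/x^{\beta-\alpha}$. The market has one stock, positive interest rates and no control constraint, and is driven by a finite irreducible Markov chain. Exactly one continuous equilibrium is proportional to wealth. If $\alpha<0$, it converges in every such market as the horizon grows. If $0<\alpha\le1$, which includes the mean-variance case, then for all $\beta>1$ and $\gamma>0$ a suitable time-homogeneous market makes it encode an approximate trajectory of any prescribed differential equation $\dot z=-z+G(z)$, where $G$ maps a cube continuously into itself. As a result, the turnpike property can fail, and a change of the transition rates that is exponentially small in the horizon can change the stock proportion by one. Moreover, computing this proportion to within one is PSPACE-hard when the chain is part of the input and the horizon is written in binary.

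**Keywords:** utility deviation-risk optimization, time-consistent HJB equation, regime switching, turnpike property, PSPACE-hardness.

**AMS MSC2010:** 91G10, 49L20, 68Q17

## 1. Introduction

Dynamic mean-variance optimization is time-inconsistent, and a standard response is to look for an equilibrium among the investor's successive selves. Basak and Chabakauri [2] find it for constant risk aversion, and Björk et al. [4] for risk aversion inversely proportional to wealth. For regime-switching markets, Zhou and Yin [18] solve the pre-commitment problem by linear differential equations, and Wei et al. [17] give a time-consistent treatment. Lei and Pun [14] study the well-posedness of general equilibrium Hamilton-Jacobi-Bellman (HJB) equations.

Gu, Si and Zheng [11] place mean-variance analysis and utility maximization in one family, indexed by a utility exponent $\alpha$ and a deviation-risk exponent $\beta$. Their time-consistent HJB equation needs no auxiliary state variables, which they put forward as a computational advantage. It covers Markov chain factors [11, Corollary 2.6]. For risk aversion $\gamma/x^{\beta-\alpha}$ in a Black-Scholes market, they remove the wealth variable too and solve the remaining equation by iteration [11, Section 3.2].

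With a Markov chain factor, the same reduction leaves three ordinary differential equations per regime. This raises two questions. The first is whether so small a system is always easy to solve. The second is whether a long horizon can be replaced by a stationary strategy, as in the turnpike theorems for expected utility of Guasoni et al. [12] and Bian and Zheng [3]. For $\beta=1$ both answers are positive, since the strategy is Merton's.

The main contribution of this paper is to address these questions for every $\beta>1$. We consider the unconstrained proportional equilibrium, finite irreducible chains and positive interest rates.

- The turnpike property holds in all such markets if and only if $\alpha<0$ (Theorems 2.3 and 3.1).
- For $0<\alpha\le1$, the equilibrium can approximately reproduce arbitrary finite-dimensional dynamics on a cube (Theorem 2.4). The interest rate, the volatility and $\gamma$ may be any prescribed positive constants, and the stock's growth rate takes only two values.
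- In the same range, the equilibrium can be exponentially ill-conditioned in the horizon (Theorem 3.2). It is PSPACE-hard to approximate when the chain and a binary horizon are the input (Theorem 3.3).

We know of no earlier universality theorem or complexity lower bound for this model. The closest results concern other problems. Chen et al. [7] point out that equilibrium costs need not be monotone in the horizon, and give linear-quadratic problems with non-exponential discounting that have no stationary linear equilibrium. Boldrin and Montrucchio [5] realize arbitrary smooth maps as optimal stationary policies by choosing the objective, whereas our objective is fixed. Balaji et al. [1] prove that deciding exact optimality of an action in a finite Markov decision process with a binary horizon is EXPTIME-complete. In our model the chain is uncontrolled, the time-consistent case is explicit, and hardness holds for a constant error.

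The turnpike proof uses the nonexpansiveness of monotone homogeneous systems, as in nonlinear Perron-Frobenius theory [9]. The universality proof rests on the observation that, for $\alpha>0$, a regime with a high Sharpe ratio acts as a rectifier and a regime with no risk premium acts as an inverting amplifier. We combine this with several known ideas. Smale [16] embeds arbitrary dynamics in competitive systems, and Funahashi and Nakamura [8] approximate flows by recurrent networks. Branicky [6] iterates maps with a clock and two registers, and Graça et al. [10] make this robust to errors. Our initialization uses the connectedness argument that Lamport [13] calls Buridan's principle.

Section 2 gives the model and the main theorems. Section 3 derives the lower bounds through three examples. Section 4 concludes. The Appendix proves Theorem 2.3 and Proposition 2.5.

## 2. Model and Main Results

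Let $W$ be a Brownian motion and $Y$ an independent Markov chain on a finite set $\mathcal I$ with generator $Q=(q_{ij})$. An investor holding the amount $\theta$ in the stock has wealth
$$dX=[r_YX+\theta(\mu_Y-r_Y)]\,dt+\theta\sigma_Y\,dW .$$
We assume the following.

**S1.** $r_i>0$, $\sigma_i>0$, and the Sharpe ratio $\kappa_i=(\mu_i-r_i)/\sigma_i$ is nonnegative.

**S2.** $\alpha\le1$, $\alpha\ne0$, $\beta>1$ and $\gamma_i>0$.

**S3.** The control domain is $\mathbb R$.

Given $X(t)=x>0$ and $Y(t)=i$, the objective of [11] is
$$J=E\Big[\frac{X(T)^\alpha}{\alpha}\Big]-\frac{\gamma_i}{x^{\beta-\alpha}}\Big(E[X(T)^\beta]-(E[X(T)])^\beta\Big).\tag{2.1}$$
Write $\tau=T-t$, and let a prime denote $d/d\tau$. A *proportional strategy* is $\theta=D_i(\tau)x$ with each $D_i$ continuous.

**Definition 2.1.** A proportional strategy is an *equilibrium* if, for every $t<T$, $x>0$ and $i$, replacing $D$ by any constant on $[t,t+\Delta]$ increases $J$ by at most $o(\Delta)$.

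This is [11, Definition 2.1] with constant proportions as perturbations, so that wealth stays positive.

Put $\pi_i=\sigma_iD_i$. By the Feynman-Kac formula, $E[X(T)^\ell]=x^\ell m_{\ell,i}(\tau)$, where
$$m_{\ell,i}'=g_{\ell,i}(\pi_i)m_{\ell,i}+(Qm_\ell)_i,\qquad m_{\ell,i}(0)=1,\tag{2.2}$$
and $g_{\ell,i}(\pi)=\ell(r_i+\kappa_i\pi)+\frac12\ell(\ell-1)\pi^2$. Let $A=m_1$, $C=m_\alpha$, $N=m_\beta$, and
$$y_i=\frac{C_i}{\beta\gamma_iN_i},\qquad a_i=\frac{A_i^\beta}{N_i},\qquad p(y,a)=\frac{y+a-1}{(1-\alpha)y+\beta-1}.$$
Jensen's inequality gives $0<a_i\le1$. At a regime $i$ maximizing $C_i/N_i$ we have $(QC)_i/C_i\le(QN)_i/N_i$, and hence
$$\Big(\log\frac{C_i}{N_i}\Big)'\le g_{\alpha,i}-g_{\beta,i}=-(\beta-\alpha)\Big(r_i+\kappa_i\pi_i+\frac{\alpha+\beta-1}{2}\pi_i^2\Big).\tag{2.3}$$
We also record that, for $p=p(y,0)$,
$$\rho(y):=1+(\beta-1)p=y\,(1-(1-\alpha)p)=\frac{(\beta-\alpha)y}{(1-\alpha)y+\beta-1}>0.\tag{2.4}$$

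**Proposition 2.1.** *For every horizon there is exactly one proportional equilibrium. It is determined by (2.2) and*
$$D_i(\tau)=\frac{\kappa_i}{\sigma_i}P_i(\tau),\qquad P_i=p(y_i,a_i).\tag{2.5}$$
*The functions $P_i$ are bounded on $[0,\infty)$ by a constant depending only on $\alpha$, $\beta$, $\min\gamma_i$ and $\max\gamma_i$.*

**Proof.** By (2.2), using the constant proportion $\pi/\sigma_i$ on $[t,t+\Delta]$ changes $J$ by $\Delta x^\alpha(H_i(\pi)-H_i(\pi_i))+o(\Delta)$, where
$$H_i=\alpha^{-1}g_{\alpha,i}C_i-\gamma_i(g_{\beta,i}N_i-\beta g_{1,i}A_i^\beta).$$
This strictly concave quadratic is maximized at $\kappa_ip(y_i,a_i)$. So the equilibrium condition is (2.5), which turns (2.2) into a smooth autonomous system on the positive orthant.

A bound on $P$ gives global solvability. We always have $P_i\ge-1/(\beta-1)$. If $\alpha<1$, then $P_i\le1/(1-\alpha)$. If $\alpha>0$, then (2.3) shows that $\max_iC_i/N_i$ decreases whenever it exceeds $\beta\max_i\gamma_i$, because $\pi_i\ge0$ at the maximizer. This bounds $y_i$, and so covers $\alpha=1$. □

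The functions $U_i=A_ix$, $M_i=C_ix^\alpha/\alpha$ and $V_i=(N_i-A_i^\beta)x^\beta$ solve the time-consistent HJB equation of [11, Corollary 2.6]. Indeed, the expression maximized there equals $x^\alpha(H_i(\pi)-H_i(\pi_i))$.

**Lemma 2.2.** *For $0<\ell<\beta$, the functions $Z_i=(m_{\ell,i}^\beta/N_i^\ell)^{1/(\beta-\ell)}$ satisfy*
$$Z_i'\le(QZ)_i-\tfrac12\ell\beta\pi_i^2Z_i.$$

**Proof.** The map $f(m,N)=N(m/N)^{\beta/(\beta-\ell)}$ is convex, so the terms of (2.2) containing $Q$ contribute at most $(QZ)_i$. The other terms contribute $Z_i(\beta g_{\ell,i}-\ell g_{\beta,i})/(\beta-\ell)=-\frac12\ell\beta\pi_i^2Z_i$. □

**Theorem 2.3 (Turnpike).** *If $\alpha<0$ and $Q$ is irreducible, then $\lim_{\tau\to\infty}D_i(\tau)$ exists for every $i$.*

**Proof.** See Appendix. □

For the rest of this section and in Section 3, fix $0<\alpha\le1<\beta$ and $\gamma,r,\sigma>0$. A *two-drift market* has $r_i=r$, $\sigma_i=\sigma$, $\gamma_i=\gamma$ and $\kappa_i\in\{0,\kappa\}$ for one number $\kappa$.

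Let $\mathcal G$ be a finite family of continuous functions $[0,1]^k\to[0,1]$. A *$\mathcal G$-map* is a map $G:[0,1]^d\to[0,1]^d$ whose components have the form $G_j(z)=f_j(z_{j_1},\dots,z_{j_k})$ with $f_j\in\mathcal G$. Arguments may repeat. Every continuous self-map of a cube is a $\mathcal G$-map for the family of its components.

An *$\epsilon$-trajectory* of $G$ is a $C^1$ curve $z:[0,\infty)\to[0,1]^d$ with
$$|\dot z+z-G(z)|\le\epsilon,$$
where $|\cdot|$ is the maximum norm. Finally, define the strictly increasing function
$$\psi(z)=\frac{z}{\alpha+(\beta-1)z},\qquad 0\le z\le1.$$

**Theorem 2.4 (Universality).** *Given $\mathcal G$, $\epsilon\in(0,1)$ and $\kappa_*>0$, there are an integer $\kappa\ge\kappa_*$ and constants $K,\nu,\tau_0>0$ with the following property. For every $d$, every $\mathcal G$-map $G$ on $[0,1]^d$ and every $z^0\in[0,1]^d$, there is an irreducible two-drift market with at most $Kd$ regimes and transition rates at most $K$. It has regimes $o_1,\dots,o_d$ such that, for some $\epsilon$-trajectory $z$ of $G$ with $|z(0)-z^0|\le\epsilon$,*
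$$|P_{o_j}(\tau_0+s/\nu)+\psi(z_j(s))|\le\epsilon\qquad\text{for all }s\ge0\text{ and all }j.\tag{2.6}$$
*For fixed $G$, only the generator depends on $z^0$. It is affine in $z^0$, and $z(s)$ is continuous in $(s,z^0)$. For fixed $\mathcal G,\epsilon,\kappa_*$ and rational $z^0$, the generator is rational and computable in polynomial time from $G$ and $z^0$.*

We first state a version without the initial condition. A *mixed $\mathcal G$-map* has components $\sum_{f\in\mathcal G}\xi_{jf}f(z_{j_1},\dots,z_{j_k})$ with convex weights $\xi_{jf}$.

**Proposition 2.5.** *Given $\mathcal G,\epsilon,\kappa_*$ as above, there are an integer $\kappa\ge\kappa_*$ and constants $K,\nu,L,\delta_0>0$ such that, for every mixed $\mathcal G$-map $G$ in any dimension $d$ and every $\delta\in[0,\delta_0]$, some two-drift market has the following properties.*

*(i) Its regimes are a regime $0$ and $d$ blocks of at most $K$ regimes. Regime $0$ is accessible from every regime, and the chain leaves it at rate $\delta$ for a uniformly chosen other regime. From block $j$ the chain jumps only to $0$ or to the blocks $j,j_1,\dots,j_k$. These jumps follow one pattern, independent of $d$ and $\delta$. Their rates are at most $K$ and are affine in $(\xi_{jf})_f$ with rational coefficients.*

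*(ii) A fixed smooth function of the values of $(C,N)$ in regime $0$ and block $j$ defines a signal $z_j(\tau)$. The curve $s\mapsto z(L+s/\nu)$ is an $\epsilon$-trajectory of $G$. A regime $o_j$ in block $j$ satisfies $|P_{o_j}(\tau)+\psi(z_j(\tau))|\le\epsilon$ for $\tau\ge L$.*

**Proof.** See Appendix. □

**Proof of Theorem 2.4.** The initial values in (2.2) cannot be chosen, so we add a timer coordinate $\zeta$. It holds the other coordinates near $z^0$ and then releases them.

Put $\epsilon_1=\epsilon/40$. Let $\Theta$ and $\chi$ rise linearly from 0 to 1 on $[0.4,0.6]$ and $[0.7,0.7+\epsilon_1]$, respectively, and be constant on either side. For $\vartheta\in[0,1]$ set
$$\hat G_j=(1-\chi(\zeta))z_j^0+\chi(\zeta)G_j(z),\qquad \hat G_\zeta=(1-\vartheta)\Theta(\zeta)+\vartheta.\tag{2.7}$$
The mirror image of (2.7) under $\zeta\mapsto1-\zeta$ has $\chi(1-\zeta)$ in place of $\chi(\zeta)$, and $\hat G_\zeta=(1-\vartheta)\Theta(\zeta)$. Both are mixed maps for one finite family depending only on $\mathcal G$ and $\epsilon$, with weights affine in $(z^0,\vartheta)$. Apply Proposition 2.5 to that family with accuracy $\epsilon_1$, taking every argument of the timer component to be $\zeta$.

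*Step 1: The timer for $\delta=0$.* Regime $0$ and the timer block form a closed set of regimes. So $\zeta(\tau)$ depends only on $\vartheta$, and does so continuously.

For $\vartheta=0$, the disjoint sets $\{\zeta>0.6\}$ and $\{\zeta<0.4\}$ are forward invariant after time $L$. One of them is therefore never visited on $[L,\infty)$. Passing to the mirror image if necessary, assume it is the first.

Let $\mathcal A$ be the set of $\vartheta\in[0,1]$ for which $\zeta>0.6$ at some $\tau\ge L$. It is relatively open, contains 1 and omits 0. Hence $\inf\mathcal A\notin\mathcal A$. Choose a rational $\vartheta\in\mathcal A$ so close to $\inf\mathcal A$ that
$$\zeta<0.65\quad\text{on }[L,\ L+\nu^{-1}\log(1/\epsilon_1)].$$
Once $\zeta\ge0.6$, we have $\zeta'/\nu\ge1-\zeta-\epsilon_1$, which is at least $0.2$ while $\zeta\le0.7+3\epsilon_1$. Let $\tau_0>L$ be the time at which $\zeta=0.7+2\epsilon_1$.

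*Step 2: Positive $\delta$.* By Proposition 2.1, $A_i,C_i,N_i\le e^{K'\tau}$ with $K'$ independent of the generator. So taking $\delta>0$ adds a forcing of size $O(\delta e^{K'\tau})$ to the closed system of Step 1, uniformly in $d$, $G$ and $z^0$. Fix a rational $\delta\in(0,\delta_0]$ for which $\zeta$ changes by less than $\epsilon_1$ on $[L,\tau_0]$. The chain is now irreducible.

From time $L$ until $\zeta$ reaches $0.7$, we have $|z'/\nu+z-z^0|\le\epsilon_1$. At that moment, therefore, $|z-z^0|\le2\epsilon_1$. At most $15\epsilon_1/\nu$ time remains until $\tau_0$, and $|z'|\le2\nu$. Thus $|z(\tau_0)-z^0|\le32\epsilon_1\le\epsilon$.

After $\tau_0$ we have $\zeta>0.7+\epsilon_1$, so $\hat G_j=G_j$, and $s\mapsto z(\tau_0+s/\nu)$ is the required trajectory. The remaining claims follow from (i) and continuous dependence on parameters. □

**Remark 2.1.** Multiplying $r$, $\kappa^2$ and $Q$ by a common factor only rescales time in $P$. So (2.6) can also be achieved with any prescribed positive Sharpe ratio, if one allows a small interest rate.

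**Remark 2.2.** Assumption S3 matters. If short selling is prohibited, $p$ is replaced by $p^+$ in (2.5). For $\alpha>0$, (2.3) then gives $y_i\to0$. If $Q$ is irreducible and some $\kappa_i>0$, Lemma 2.2 keeps every $a_i$ away from 1 for $\tau\ge1$. The constrained investor therefore holds no stock at long horizons.

## 3. Examples

### 3.1 Failure of the turnpike property

We build a clock $h\in[0,1]^2$. Write $h=(\frac12,\frac12)+R(\cos\phi,\sin\phi)$ and set
$$G_h=\big(\tfrac12,\tfrac12\big)+\tfrac12\min(1,4R)\big(\cos(\phi+0.1),\sin(\phi+0.1)\big),\qquad h^0=\big(1,\tfrac12\big).$$
Take $\epsilon\le10^{-3}$. Along an $\epsilon$-trajectory with $R\ge1/4$,
$$|\dot R+R-\tfrac12\cos0.1|\le\sqrt2\,\epsilon,\qquad |R\dot\phi-\tfrac12\sin0.1|\le\sqrt2\,\epsilon.$$
Since $R\le1/\sqrt2$, an $\epsilon$-trajectory starting within $\epsilon$ of $h^0$ satisfies
$$R\ge\tfrac14,\qquad \tfrac1{20}\le\dot\phi\le\tfrac14\qquad\text{for all }s\ge0.\tag{3.1}$$

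**Theorem 3.1.** *For all $0<\alpha\le1<\beta$ and $\gamma,r,\sigma>0$, some irreducible two-drift market has a regime $i$ with*
$$\limsup_{\tau\to\infty}D_i(\tau)-\liminf_{\tau\to\infty}D_i(\tau)\ge1.$$

**Proof.** Apply Theorem 2.4 to the clock. By (3.1), both $h_2\ge3/4$ and $h_2\le1/4$ occur at arbitrarily large times. By (2.5) and (2.6), the oscillation of the corresponding $D_i$ is at least $(\kappa/\sigma)(\psi(3/4)-\psi(1/4)-2\epsilon)$. Take $\epsilon$ small and $\kappa_*$ large. □

The next two examples use this clock. Let $s_0=0$, and for $n\ge1$ let $s_n$ be the time at which $\phi=2\pi n$. Then $s_{n+1}-s_n\le130$.

Choose continuous functions $\chi_\pm(h)\in[0,1]$ that vanish when $\pm(h_2-\frac12)\le\frac1{16}$ and equal 1 when $\pm(h_2-\frac12)\ge\frac18$. In the first half of each turn, $\chi_-=0$, and $\chi_+=1$ on an interval of length at least 8. In the second half the roles are exchanged.

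### 3.2 Exponential sensitivity to the transition rates

**Theorem 3.2.** *For all $0<\alpha\le1<\beta$ and $\gamma,r,\sigma>0$, there are $c>0$ and irreducible two-drift markets indexed by $\xi\in[0,1]$, differing only in a generator that is affine in $\xi$, with the following property. For every large $T$ there are $\xi,\bar\xi$ such that*
$$|\xi-\bar\xi|\le e^{-cT},\qquad \max_i\max_{\tau\le T}|D_i^\xi(\tau)-D_i^{\bar\xi}(\tau)|\ge1.$$

**Proof.** Let $\Phi(u)=(1-\frac52|u-\frac12|)^+$. Add to the clock two scalar coordinates with
$$G_{\tilde u}=\chi_+\Phi(u)+(1-\chi_+)\tilde u,\qquad G_u=\chi_-\tilde u+(1-\chi_-)u.$$
Apply Theorem 2.4 with $u^0=\xi$ and $\tilde u^0=0$. By (3.1), $u_n(\xi):=u(s_n)$ is continuous in $\xi$.

In the first half-turn after $s_n$, $u$ moves by $O(\epsilon)$ and $\tilde u$ comes within $e^{-8}+O(\epsilon)$ of $\Phi(u_n)$. In the second, $\tilde u$ moves by $O(\epsilon)$ and $u$ comes within $e^{-8}+O(\epsilon)$ of it. For small $\epsilon$ this gives
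$$|u_{n+1}-\Phi(u_n)|<0.1.$$

Call an interval *$n$-full* if $u_n$ takes both values $0.1$ and $0.9$ on it. The interval $[0,1]$ is 0-full. In an $n$-full interval, choose three points in monotone order at which $u_n$ equals $0.1$, $0.5$ and $0.9$. Then $u_{n+1}<0.1$ at the outer points and $u_{n+1}>0.9$ at the middle one. Both resulting subintervals are $(n+1)$-full. Always keeping the shorter one, we find $|\xi-\bar\xi|\le2^{-n}$ with $u_n(\xi)=0.1$ and $u_n(\bar\xi)=0.9$.

Suppose the two trajectories stayed within $10^{-3}$ of each other on $[0,130n]$. Their phases would differ by at most $0.01$, so their times $s_n$ would differ by at most $0.2$. Since $|\dot u|\le2$, this would give $0.8\le10^{-3}+0.4$, which is false.

Hence some coordinate differs by more than $10^{-3}$ at some $s\le130n$. The derivative of $\psi$ is bounded below by a positive constant. For small $\epsilon$ and large $\kappa_*$, (2.6) therefore gives a difference of at least 1 in some $D_i$ at a horizon $\tau\le\tau_0+130n/\nu$. Take $n=\lfloor\nu(T-\tau_0)/130\rfloor$. □

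### 3.3 Computational hardness

**Theorem 3.3.** *Fix $0<\alpha\le1<\beta$ and $\gamma,r,\sigma>0$. The following problem is PSPACE-hard: given an irreducible two-drift market with rational generator and integer $\kappa$, a regime $i$, and an integer $T$ in binary, output a number within 1 of $D_i(T)$. This holds even with $\kappa$ fixed and all transition rates bounded by a constant.*

**Proof.** Fix a deterministic one-tape Turing machine that decides a PSPACE-complete language in polynomial space and halts on its first cell. For a given input, encode each tape cell, with any head and state information, by a bounded number of bits.

One machine step is then a map $\Phi:\{0,1\}^m\to\{0,1\}^m$, where $m$ is polynomial in the input length and each output bit depends on a bounded number of input bits. Arrange that halting configurations are fixed points whose first bit is the answer. From the initial configuration $u^0$, such a point is reached within $2^m$ steps.

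Extend $\Phi$ multilinearly to $[0,1]^m$, and let the function $\Theta$ of (2.7) act componentwise. Add to the clock two registers $u,\tilde u\in[0,1]^m$, both started at $u^0$, with
$$G_{\tilde u}=\chi_+\Phi(\Theta(u))+(1-\chi_+)\Theta(\tilde u),\qquad G_u=\chi_-\Theta(\tilde u)+(1-\chi_-)\Theta(u).$$
This is a $\mathcal G$-map for a finite family independent of the input, so Theorem 2.4 produces a market in polynomial time.

Say that a register *holds* $b\in\{0,1\}^m$ if it is within $0.4$ of $b$. Then $\Theta$ maps it to $b$. It keeps holding $b$ as long as its component of $G$ equals $b$, because $\epsilon<0.4$.

Suppose $u$ holds $b$ at time $s_n$. It continues to do so in the first half-turn. While $\chi_+=1$, the register $\tilde u$ comes within $e^{-8}+\epsilon$ of $\Phi(b)$, and it then holds $\Phi(b)$ until $s_{n+1}$. In the second half-turn $u$ acquires $\Phi(b)$ in the same way. By induction, $u$ holds $\Phi^n(u^0)$ at $s_n$.

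Once this configuration is a fixed point, $G_u$ equals it at all later times. Thus $u_1$ is within $0.1$ of the answer for all $s\ge130\cdot2^m+10$.

Take an integer $T\ge\tau_0+(130\cdot2^m+10)/\nu$ with $O(m)$ binary digits, and let $i$ be the regime associated with $u_1$. By (2.6), $-P_i(T)\ge\psi(0.9)-\epsilon$ if the machine accepts, and $-P_i(T)\le\psi(0.1)+\epsilon$ otherwise. For small $\epsilon$ and large $\kappa_*$, the two ranges of $D_i(T)$ are more than 3 apart. Comparing the output with a fixed rational threshold decides the language. □

**Remark 3.1.** Theorems 3.1–3.3 include the mean-variance preferences of [4], where $\alpha=1$ and $\beta=2$. For $0<\alpha<1$, they apply however small $\beta-1$ and $\gamma$ are. In contrast, at $\beta=1$ or $\gamma=0$ one has $P_i\equiv1/(1-\alpha)$ in every market.

## 4. Conclusions

The time-consistent HJB equation of [11] removes auxiliary variables, but there is a limit to what this can achieve. For $0<\alpha\le1$, unless P = PSPACE, no algorithm approximates the unconstrained proportional equilibrium in time polynomial in the size of the market and $\log T$. Nor can one rely on a stationary limit. Such a limit exists in all finite irreducible markets with positive interest rates exactly when $\alpha<0$.

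Our markets are designed for the proof. We have not estimated their constants, and they use short selling. The least number of regimes needed for non-convergence and the complexity of the case $\alpha<0$ remain open.

## 5. Appendix

### 5.1 Proof of Theorem 2.3

If all $\kappa_i=0$, then $D\equiv0$. So assume $\kappa_1>0$. Below, $c$ and $K$ are positive constants independent of $\tau$.

*Step 1: Comparison between regimes.* The coefficients $g_{\ell,i}(\pi_i)$ are bounded. For $\ell\in\{1,\alpha,\beta\}$, this gives
$$e^{-K}e^Qm_\ell(\tau)\le m_\ell(\tau+1)\le e^Ke^Qm_\ell(\tau).$$
All entries of $e^Q$ are positive, so the ratios $m_{\ell,i}/m_{\ell,j}$ are bounded. Hence $\log A_i$, $\log C_i$ and $\log N_i$ are Lipschitz in $\tau$. So is $\pi_i$, because $y\partial_yp$ and $a\partial_ap$ are bounded for $a\le1$.

*Step 2: Each $a_i$ decays exponentially.* Apply Lemma 2.2 with $\ell=1$, so that $Z_i=a_i^{1/(\beta-1)}$. Since $\pi_1(0)>0$ and $Q$ is irreducible, $\max_iZ_i(1)<1$. This maximum is nonincreasing, so $a_i\le1-c$ for $\tau\ge1$.

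Suppose that $\max_i|\pi_i|\le\epsilon$ on an interval in $[1,\infty)$, where $\epsilon$ is small and fixed. The formula for $p$ gives $c/2\le y_1\le2$ there. By Step 1, $\max_iC_i/N_i$ then lies between two positive constants. But by (2.3) it decays at exponential rate at least $\frac12(\beta-\alpha)\min_ir_i$. The lengths of such intervals are therefore bounded.

As $\pi$ is Lipschitz, it follows that $\int_0^\tau\max_i\pi_i^2\ge c\tau-K$. Let $\bar Z$ be the average of $Z$ under the stationary law of $Q$. Lemma 2.2 and Step 1 give $\bar Z'\le-c\max_i\pi_i^2\,\bar Z$, which proves the claim.

*Step 3: Convergence.* Let $\Xi=(\log C,\log N)$. Then
$$\Xi'=F(\Xi)+\mathcal E(\tau),$$
where $F$ is obtained by replacing $p(y_i,a_i)$ with $p(y_i,0)$. The error $\mathcal E$ is integrable by Step 2.

Adding a constant vector to $\Xi$ leaves $F$ unchanged, so the Jacobian $\nabla F$ has zero row sums. Its possibly nonzero off-diagonal entries are $q_{ij}C_j/C_i$, $q_{ij}N_j/N_i$ and, by (2.4),
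$$\frac{\partial F_{C,i}}{\partial\log N_i}=-\alpha\kappa_i^2\rho(y_i)\,\partial_yp(y_i,0),\qquad \frac{\partial F_{N,i}}{\partial\log C_i}=\beta\kappa_i^2\rho(y_i)\,y_i\,\partial_yp(y_i,0).$$
Since $\alpha<0$, these are nonnegative, and they are positive for $i=1$. Thus $\nabla F$ is everywhere an irreducible Markov generator. It is bounded along the solution.

Write $\operatorname{osc}w=\max w-\min w$. If $w'=B(\tau)w+f$ with each $B(\tau)$ a generator, the propagator is a stochastic matrix. Hence
$$\operatorname{osc}w(\tau_2)\le\operatorname{osc}w(\tau_1)+2\int_{\tau_1}^{\tau_2}|f|.\tag{5.1}$$

If $|\log y_1|\to\infty$, then by Step 1 all $y_i$ tend to 0 or all tend to $\infty$. In either case each $P_i$ converges.

Otherwise, $\log y_1$ is bounded along some sequence $\tau_n\to\infty$. The vector $w=F(\Xi)$ solves $w'=\nabla F\,w+\nabla F\,\mathcal E$, so $\operatorname{osc}w$ has a finite limit by (5.1). On $[\tau_n,\tau_n+1]$, the vector $\Xi$ stays in a fixed compact set modulo constants. The entries of the propagators over these intervals therefore have a common positive lower bound, and each propagator contracts $\operatorname{osc}$ by a fixed factor less than 1. It follows that $\operatorname{osc}w\to0$.

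Let $\Xi^*$ be a limit point of $\Xi(\tau_n)$ modulo constants. Then $F(\Xi^*)$ is a constant vector. By the mean value formula, $\Xi-\Xi^*-\tau F(\Xi^*)$ solves an equation to which (5.1) applies with $f=\mathcal E$. Starting from large $\tau_n$ along the subsequence gives $\operatorname{osc}(\Xi-\Xi^*)\to0$. So each $y_i$ converges, and hence so does each $P_i$. □

### 5.2 A single regime with a large Sharpe ratio

From here on, $0<\alpha\le1$ and $\gamma$, $r$, $\sigma$ are constant.

**Lemma 5.1.** *With one regime and $\kappa$ sufficiently large, $(y,a)$ solves an autonomous planar system and converges to a hyperbolic sink $(y_*,0)$. At the sink, $y_*=1+O(\kappa^{-2})$ and $g_\beta=O(\kappa^{-2})$.*

**Proof.** Put $\bar r=r/\kappa^2$ and $\varphi(p)=\bar r+p+\frac12(\alpha+\beta-1)p^2$. In the time variable $\kappa^2\tau$,
$$\dot y=-(\beta-\alpha)\varphi(p)\,y,\qquad \dot a=-\tfrac12\beta(\beta-1)p^2a,\qquad p=p(y,a),\tag{5.2}$$
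starting from $(1/(\beta\gamma),1)$, where $p>0$. We always have $y\le\max(1,1/(\beta\gamma))$.

For $\bar r=0$, the line $p=0$ consists of rest points, so at time 1 we have $p>0$ and $a<1$. By continuity there is $c>0$ such that, for all small $\bar r$, $p>0$ at time 1 and $a\le1-2c$ from then on.

After time 1, the inequality $p\ge-2\bar r$ implies $y\ge c$. On the curve $p=-2\bar r$, the quantities $\dot y/\bar r$ and $\partial_yp$ are bounded below by positive constants, while $\dot a=O(\bar r^2)$. Thus $\dot p>0$ there. So $p>-2\bar r$ and $y\ge c$ persist.

The limit set is compact, invariant, and contained in a line $a=a_\infty$. If $a_\infty>0$, then $p=0$ on it. It would be a single point with $\dot y\ne0$, which is impossible. Hence $a_\infty=0$.

On $[-2\bar r,\infty)$, the function $\varphi$ is increasing and has a single zero $p_*\in(-2\bar r,-\bar r)$. The limit set is therefore the point $(y_*,0)$ with $p(y_*,0)=p_*$. The Jacobian of (5.2) there is triangular with negative diagonal. Finally, $p_*=O(\kappa^{-2})$, and $\varphi(p_*)=0$ gives $g_\beta=-\frac12\alpha\beta\kappa^2p_*^2$. □

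### 5.3 Proof of Proposition 2.5

*Step 1: A network of gates.* A *gate* maps inputs $z_i$ to $(1-\sum_iw_iz_i)^+$, with weights $w_i\ge0$.

If an affine function $\lambda$ has maximum $b>0$ on a unit cube, then on that cube
$$\lambda^+/b=\Big(1-\sum_iw_i\tilde z_i\Big)^+\in[0,1],$$
where $w_i\ge0$ and each $\tilde z_i$ is $z_i$ or $(1-z_i)^+$. So $\lambda^+/b$ is computed by two layers of gates.

Linear combinations of functions $\lambda^+$, with $\lambda$ affine, are dense in $C([0,1]^k)$ [15]. For $f\in\mathcal G$, approximate $1-\epsilon/4-(1-\epsilon/2)f$ within $\epsilon/16$ by such a combination, which is then positive. Apply the preceding observation to its terms and then to the combination, and perturb the weights to rational values. We obtain an acyclic circuit of gates with output $\phi_f$, and a rational $w_f>0$, such that $\tilde f=1-w_f\phi_f$ satisfies
$$|\tilde f-f|\le\epsilon/2,\qquad \epsilon/8\le\tilde f\le1-\epsilon/8\qquad\text{on }[0,1]^k.\tag{5.3}$$

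The network has *state units* $j=1,\dots,d$. For each $j$ and $f$, it has a copy of the circuit $\phi_f$ reading the units $j_1,\dots,j_k$. The gates of these copies are the *hidden units*. State unit $j$ reads the output of its copy of $\phi_f$ with weight $\xi_{jf}w_f$.

Write $w_{vu}$ for the weight with which unit $v$ reads unit $u$. The circuit depths and the sums $\sum_uw_{vu}$ are bounded independently of $d$ and $G$.

*Step 2: The market.* The regimes are $0$, the units $v$, a *relay* $\hat v$ for each unit, and $o_1,\dots,o_d$. Relays have Sharpe ratio 0, and all other regimes have Sharpe ratio $\kappa$. The transitions are as follows.

| Transition | Rate |
|---|---|
| $v\to0$ | $\nu_v$ |
| $v\to\hat u$ | $\nu_vw_{vu}/\Gamma$ |
| $\hat v\to v$ | $q$ |
| $o_j\to0$ | $\Lambda$ |
| $o_j\to\hat\jmath$ | $\Lambda/\Gamma$ |
| $0\to i$, $i\ne0$ | $\delta/(\#\mathcal I-1)$ |

Here $\nu_v=\bar\nu$ for hidden units, and $\nu_v=\nu:=\eta\bar\nu$ for state units. For $q>\beta r$ we define
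$$b_\alpha=\frac{q}{q-\alpha r},\qquad b_\beta=\frac{q}{q-\beta r},\qquad \Gamma=\Big\lceil\frac{\alpha b_\beta-\beta b_\alpha}{\beta-\alpha}\Big\rceil.$$
As $q\downarrow\beta r$, $b_\alpha$ stays bounded and $\Gamma\to\infty$. This uses $\alpha>0$.

Block $j$ consists of unit $j$, its hidden units, their relays, and $o_j$. Property (i) then holds, provided the parameters are rational.

We choose the parameters in this order: $\eta$ small; $q$ such that $\Gamma\ge1/\eta$; $\bar\nu\le1$ small; the integers $\kappa$ and then $\Lambda$ large; $L$ large; and $\delta_0$ small. Constants in $O(\eta)$ depend only on $\alpha$, $\beta$ and the circuits. Constants in $O(\kappa^{-1})$ and $O(\kappa^{-2})$ may depend on everything chosen before $\kappa$. *Eventually* means after a time independent of $d$, $G$ and small $\delta$.

*Step 3: A priori bounds.* Put $n_i=N_i/N_0$, $c_i=y_in_i$ and $\omega=-N_0'/N_0$. By Proposition 2.1, $n_i\le e^{K'\tau}$ with $K'$ independent of the generator.

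Let $\tau^*$ be the first time at which $\max_in_i=\delta^{-1/2}$, with $\tau^*=\infty$ if there is none or if $\delta=0$. We work on $[0,\tau^*)$ until the end of this step.

The $y_i$ are uniformly bounded, and $A_0^{\beta-1}A_i/N_0\le n_i^{1/\beta}$. So $(y_0,a_0)$ solves the planar system of Lemma 5.1 with a forcing of size $O(\sqrt\delta)$. By continuous dependence and the stability of the sink, it eventually stays in any prescribed neighbourhood of $(y_*,0)$ if $\delta$ is small. In addition, (2.3) shows that $\max_iy_i$ decays at rate at least $(\beta-\alpha)r$ while it is at least 1. Hence, eventually,
$$y_i\le1,\qquad y_0=1+O(\kappa^{-2}),\qquad \omega=O(\kappa^{-2}),\qquad a_0\le2^{1-\beta}\kappa^{-4}.$$

From every regime, the chain hits $0$ within unit time with probability at least some $p_1>0$, independent of $d$, $G$, $\kappa$ and $\Lambda\ge1$. By Lemma 2.2, both $Z_i=a_i^{1/(\beta-1)}$ and $Z_i=n_iy_i^{\beta/(\beta-\alpha)}$ satisfy $Z'\le QZ+\bar\omega Z$, where $\bar\omega=O(\kappa^{-2})$ bounds $|\omega|$. If $Z_0\le B$ from some time on, stopping the chain at $0$ gives
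$$\max_iZ_i(\tau+1)\le e^{\bar\omega}\Big[p_1B+(1-p_1)\max\big(B,\max_iZ_i(\tau)\big)\Big].$$
For large $\kappa$, iteration gives $Z_i\le2B$ eventually. Therefore
$$a_i\le\kappa^{-4},\qquad n_iy_i^{\beta/(\beta-\alpha)}\le2.\tag{5.4}$$
Let $g^\circ_{\ell,i}=g_{\ell,i}(\kappa_ip(y_i,0))$. The moment equations now read
$$c_i'=(g^\circ_{\alpha,i}+O(\kappa^{-2}))c_i+(Qc)_i,\qquad n_i'=(g^\circ_{\beta,i}+O(\kappa^{-2}))n_i+(Qn)_i.\tag{5.5}$$
In a regime with Sharpe ratio $\kappa$, (2.4) gives
$$g^\circ_\alpha c=\alpha rc+\tfrac\alpha2\kappa^2np\,(y+\rho),\qquad g^\circ_\beta n=\beta rn+\tfrac\beta2\kappa^2np\,(1+\rho),\tag{5.6}$$
where $p=p(y,0)\le-(1-y)/(\beta-\alpha)$.

Put $K_1=2^{1+\beta/(\beta-\alpha)}$ and $M=\max_v\max\big(n_v,n_{\hat v}/(2b_\beta)\big)$. Suppose $M\ge K_1$ and $\kappa$ is large.

- If the maximum is attained at a unit $v$, then $y_v\le1/2$ by (5.4). So $g^\circ_{\beta,v}\le\beta r-\kappa^2/4$ by (5.6), and $n_v'\le-M$.
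- If it is attained at a relay, then $n_{\hat v}'\le(-q/b_\beta+O(\kappa^{-2}))\,2b_\beta M+qM\le-qM/2$.

Thus, eventually,
$$n_v\le K_1,\qquad n_{\hat v}\le2b_\beta K_1.\tag{5.7}$$
Since $g^\circ_\beta\le\beta r$, (5.5) also bounds $n_{o_j}$ eventually, uniformly in large $\Lambda$. Together with $n_i\le e^{K'\tau}$, this bounds all $n_i$ on $[0,\tau^*)$ independently of $\delta$. Hence $\tau^*=\infty$ for small $\delta$.

*Step 4: Units and relays.* For a unit, (5.6) and $y\le1$ give
$$g^\circ_\beta n-g^\circ_\alpha c\le r(\beta n-\alpha c)-\tfrac12\kappa^2(n-c).$$
By (5.5) and (5.7), eventually $0\le n_v-c_v=O(\kappa^{-2})$. Define the signal of any regime by
$$z_i=\frac{\beta c_i-\alpha n_i}{\beta-\alpha}.$$
Then $z_0=1+O(\kappa^{-2})$ and $z_v\le n_v$, and both $c_v$ and $n_v$ equal $z_v+O(\kappa^{-2})$. Again by (5.6),
$$\beta g^\circ_\alpha c-\alpha g^\circ_\beta n=\alpha\beta\Big[\frac{\kappa^2(n-c)^2}{2((1-\alpha)c+(\beta-1)n)}-r(n-c)\Big].$$
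It follows that
$$z_v'=(Qz)_v+R_v+O(\kappa^{-2}),\tag{5.8}$$
where $R_v\ge0$, and $R_v=O(\kappa^{-1})$ whenever $z_v\ge\kappa^{-1}$.

By (5.7), $|(Qz)_v|\le K_q\bar\nu$, with $K_q$ independent of $\bar\nu$ and $\kappa$. For large $\kappa$, the function $\max(z_v,\kappa^{-1})$ is therefore $2K_q\bar\nu$-Lipschitz, and $c_v$, $n_v$, $z_v$ are within $O(\kappa^{-1})$ of it.

The relay equations are stable linear equations:
$$c_{\hat v}'=-(q-\alpha r)c_{\hat v}+qc_v+O(\kappa^{-2}),\qquad n_{\hat v}'=-(q-\beta r)n_{\hat v}+qn_v+O(\kappa^{-2}).$$
For small $\bar\nu$ and large $\kappa$, variation of constants gives, eventually,
$$|c_{\hat v}-b_\alpha z_v|+|n_{\hat v}-b_\beta z_v|\le\eta.\tag{5.9}$$
By the choice of $\Gamma$, this yields $z_{\hat v}/\Gamma=-z_v+O(\eta)$. Put $I_v=1-\sum_uw_{vu}z_u$. Then
$$(Qz)_v=\nu_v\Big[z_0-z_v+\sum_uw_{vu}\frac{z_{\hat u}-z_v}{\Gamma}\Big]=\nu_v\,[I_v-z_v+O(\eta)].$$
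For large $\kappa$, we conclude from (5.8) that eventually $z_v\ge-\eta$ and
$$\begin{aligned}z_v'&\ge\nu_v\,[I_v-z_v-O(\eta)]&&\text{always},\\ z_v'&\le\nu_v\,[I_v-z_v+O(\eta)]&&\text{whenever }z_v\ge\eta.\end{aligned}\tag{5.10}$$

*Step 5: The network follows $G$.* Since $I_v\le1+O(\eta)$, eventually $z_v\le1+O(\eta)$. For a state unit, let $\bar z_j$ be $z_j$ truncated to $[\eta,1]$. Then $\bar z_j=z_j+O(\eta)$, and $\bar z_j$ is $O(\eta)\bar\nu$-Lipschitz by (5.10).

Suppose a hidden unit has $I_v=F(\tau)+O(\eta)$, where $F$ is $O(\eta)\bar\nu$-Lipschitz. The first inequality in (5.10) and the bound $z_v\ge-\eta$ give $z_v\ge F^+-O(\eta)$ eventually. Whenever $z_v\ge F^++\eta$, the second inequality gives, almost everywhere,
$$(z_v-F^+)'\le-\bar\nu\,[z_v-F^+-O(\eta)].$$
So eventually $z_v=F^++O(\eta)$.

By induction through the boundedly many layers, each hidden signal is eventually within $O(\eta)$ of the exact value of its gate at the input $\bar z$. Hence
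$$I_j=\sum_f\xi_{jf}\tilde f(\bar z_{j_1},\dots,\bar z_{j_k})+O(\eta).$$
For small $\eta$, (5.3) and (5.10) show that eventually $z_j\in[\epsilon/16,1]$. Then $z_j=\bar z_j$, both inequalities in (5.10) apply, and
$$|z_j'/\nu+z_j-G_j(z)|\le\epsilon/2+O(\eta)\le\epsilon.$$

*Step 6: The output regimes.* The functions $c_0$, $c_{\hat\jmath}$ and $n_{\hat\jmath}$ are eventually Lipschitz, and $g^\circ_{\alpha,o_j}$ and $g^\circ_{\beta,o_j}$ are bounded, with constants independent of $\Lambda$. For large $\Lambda$, (5.5) therefore gives, eventually,
$$(1+\Gamma^{-1})c_{o_j}=c_0+c_{\hat\jmath}/\Gamma+O(\eta),\qquad (1+\Gamma^{-1})n_{o_j}=1+n_{\hat\jmath}/\Gamma+O(\eta).$$
We have $b_\alpha/\Gamma=O(\eta)$ and $b_\beta/\Gamma=(\beta-\alpha)/\alpha+O(\eta)$. With (5.9) and (5.4), this gives
$$y_{o_j}=\frac{\alpha}{\alpha+(\beta-\alpha)z_j}+O(\eta),\qquad P_{o_j}=p(y_{o_j},a_{o_j})=-\psi(z_j)+O(\eta).$$
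Taking $L$ beyond the finitely many waiting times above proves (ii). □

## References

[1] Balaji, N., Kiefer, S., Novotný, P., Pérez, G.A., Shirmohammadi, M. (2019) On the complexity of value iteration, *Proceedings of ICALP 2019*. arXiv:1807.04920.

[2] Basak, S., Chabakauri, G. (2010) Dynamic mean-variance asset allocation, *Review of Financial Studies*, 23, 2970-3016.

[3] Bian, B., Zheng, H. (2015) Turnpike property and convergence rate for an investment model with general utility functions, *Journal of Economic Dynamics and Control*, 51, 28-49.

[4] Björk, T., Murgoci, A., Zhou, X.Y. (2014) Mean-variance portfolio optimization with state-dependent risk aversion, *Mathematical Finance*, 24, 1-24.

[5] Boldrin, M., Montrucchio, L. (1986) On the indeterminacy of capital accumulation paths, *Journal of Economic Theory*, 40, 26-39.

[6] Branicky, M.S. (1995) Universal computation and other capabilities of hybrid and continuous dynamical systems, *Theoretical Computer Science*, 138, 67-100.

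[7] Chen, Y., Li, Z., Wang, H. (2026) Infinite-horizon time-inconsistent stochastic linear-quadratic optimal control problems, working paper, arXiv:2612.38251.

[8] Funahashi, K., Nakamura, Y. (1993) Approximation of dynamical systems by continuous time recurrent neural networks, *Neural Networks*, 6, 801-806.

[9] Gaubert, S., Gunawardena, J. (2004) The Perron-Frobenius theorem for homogeneous, monotone functions, *Transactions of the American Mathematical Society*, 356, 4931-4950.

[10] Graça, D.S., Campagnolo, M.L., Buescu, J. (2008) Computability with polynomial differential equations, *Advances in Applied Mathematics*, 40, 330-349.

[11] Gu, J.W., Si, S., Zheng, H. (2020) Constrained utility deviation-risk optimization and time-consistent HJB equation, *SIAM Journal on Control and Optimization*, 58, 866-894.

[12] Guasoni, P., Kardaras, C., Robertson, S., Xing, H. (2014) Abstract, classic, and explicit turnpikes, *Finance and Stochastics*, 18, 75-114.

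[13] Lamport, L. (2012) Buridan's principle, *Foundations of Physics*, 42, 1056-1066.

[14] Lei, Q., Pun, C.S. (2023) On the well-posedness of Hamilton-Jacobi-Bellman equations of the equilibrium type, working paper, arXiv:2307.01986.

[15] Leshno, M., Lin, V.Y., Pinkus, A., Schocken, S. (1993) Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, *Neural Networks*, 6, 861-867.

[16] Smale, S. (1976) On the differential equations of species in competition, *Journal of Mathematical Biology*, 3, 5-7.

[17] Wei, J., Wong, K.C., Yam, S.C.P., Yung, S.P. (2013) Markowitz's mean-variance asset-liability management with regime switching: a time-consistent approach, *Insurance: Mathematics and Economics*, 53, 281-291.

[18] Zhou, X.Y., Yin, G. (2003) Markowitz's mean-variance portfolio selection with regime switching: a continuous-time model, *SIAM Journal on Control and Optimization*, 42, 1466-1482.
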